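# Estimating Structurally Similar Graphical Models Without a Node Correspondence

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies $K$ graphical models whose subgraphs on a pre-specified cluster of $q$ nodes are isomorphic. The common graph, the isomorphisms, and the edge weights are all unknown. Each model is a zero-field Ising model or a Gaussian model with unit conditional variances. The common graph is $d$-regular and typical, a condition that excludes a vanishing fraction of such graphs. Both $d\ge3$ and $K$ are fixed and known. Model $k$ supplies $n_k$ samples, and its shared edges have weights of magnitude at least $\lambda_k$. For weakly coupled models, the sample sizes needed to recover all $K$ labeled subgraphs exactly are determined up to a factor that tends to one as the coupling weakens. In terms of $a_k=n_k\lambda_k^2/\log q$, the conditions are**

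$$a_k>\frac4d\quad\text{for every }k,\qquad \sum_{k=1}^K a_k>\max\Big\{4,\;2+\frac{4(K-1)}{d}\Big\}.$$

**One model alone has threshold $4$. Hence, with equal sample sizes and equal $\lambda_k$, the missing correspondence costs nothing to first order exactly when $K\le d/2+1$, and the gain over separate estimation approaches $d$ as $K$ grows. For Ising models at any temperature whose entire graphs are shared and whose $\lambda_k$ are fixed, the same conditions are necessary and sufficient up to factors that depend only on the maximum neighborhood weight. The results are information-theoretic, and the decoders use exhaustive search.**

***Index Terms*—Structure learning, graph alignment, Ising models, Gaussian models, sharp thresholds.**

## I. Introduction

A probabilistic graphical model encodes conditional dependence by a graph. When several datasets arise from a common mechanism, their graphs can share a structure, and the samples from one become side information for the others. The basic question of joint structure estimation is how many samples this side information is worth.

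**Structural similarity.** Sihag and Tajer [1] formulated this question for two models whose subgraphs on a known cluster coincide. For equal sample sizes they noted that the gain is at most two, and they established a strict gain for certain Gaussian subclasses. For Ising models, the gap between their necessary and sufficient conditions was too wide to show any gain.

**Unknown correspondence.** That formulation assumes that the datasets share both a structure and a labeling of the nodes. The second assumption can fail when neurons are recorded in different animals or genes are measured in different species. The graphs are then only isomorphic. The samples cannot be pooled before the nodes are matched, and the nodes can be matched only through the graphs that are being estimated.

This paper determines the value of similarity in this setting when the shared graph is a typical regular graph. The answer separates the cost of learning the structure from the cost of learning each labeling.

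### A. Related Literature

Limits for a single model are studied in [2]–[4], and efficient estimation of Ising models in [5], [6]. Multi-task and meta-learning bounds appear in [7]–[9]. Like [1], these multi-model results assume a common labeling, and they determine sample sizes at best up to constant factors.

The closest observation model is the covariance alignment problem of Han, Rigollet, and Stepaniants [10]. Two Gaussian samples have covariances that agree up to a permutation, and the permutation is estimated under a Frobenius-type loss. Here only the graphs agree. The weights, their signs, and even the distribution families can differ.

Sharp thresholds for aligning correlated random graphs are given in [11], and several graphs are treated in [12]. Rácz and Sridhar [13] show that an unaligned second network can help community recovery. In these works the networks are observed. Here they are latent.

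Under weak coupling, the empirical correlations resemble a weighted complete graph that contains a hidden sparse graph. For independent Gaussian weights, the constant $4$ appears in hidden Hamiltonian cycle recovery [14], and a related threshold governs database alignment [15]. Hou and Liu [16] study entropy-type thresholds for almost exact recovery of one hidden graph from a general sparse family. The present problem concerns exact recovery of several hidden graphs tied by unknown isomorphisms, from dependent weights. To our knowledge, its threshold is not known even for independent weights.

### B. Contributions

Theorems 1 and 2 give matching conditions for weakly coupled Ising and Gaussian models, for every allocation of samples among the models. Outside the region in the abstract, the error probability tends to one. Theorems 3 and 4 show that the region keeps its shape for fully shared Ising graphs at any temperature. In particular, the gain for Ising models is strict, and it is unbounded as $K$ and $d$ grow.

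Two of the constraints are entropy bounds of Slepian–Wolf type [17], and the third comes from rewiring edges that happen to look weak. The main difficulty is to show that there are no others. A wrong answer can rewire the common graph and relabel overlapping parts of its $K$ copies, at any scale. Lemma 3 controls all such alternatives with one charging argument.

### C. Connection to the Results on Single-graph Estimation

For $K=1$, Theorems 1 and 2 give the threshold $4\log q/\lambda^2$. Joint and separate estimation can therefore be compared with exact constants. For example, under weak coupling and with a common $\lambda$, two unaligned graphs can be recovered from the same total number of samples that one graph needs alone. One of them needs to supply only a fraction $1/d$ of that total.

## II. Background and Problem Formulation

### A. Markov Random Fields

Let $V=[p]$. For a pair $e=uv$, write $x_e=x_ux_v$. Model $k\in[K]$ has density

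$$\frac1{Z(\theta^k)}\exp\Big(\sum_e\theta^k_e\,x_e\Big)\tag{1}$$

with respect to $\nu_k^{\otimes p}$. In an *Ising model*, $\nu_k$ is uniform on $\{-1,1\}$. In a *Gaussian model*, $\nu_k=N(0,1)$. The precision matrix is then $I-\theta^k$, where $\theta^k$ is viewed as a symmetric matrix with zero diagonal, and the weights are the partial correlations. The edges are the pairs with nonzero weight. We identify a graph with its edge set.

**Definition 1** (Weight parameters)**.** The *maximum neighborhood weight* and the *maximum interaction* are

$$\vartheta(\theta)=\max_u\sum_v|\theta_{uv}|,\qquad \Lambda(\theta)=\max_e|\theta_e|.$$

### B. Graph Similarity Models and Classes

Fix a cluster $V_{\rm s}=[q]$ with $qd$ even. Let $G_k$ be the subgraph that model $k$ induces on $V_{\rm s}$.

**Definition 2** (Similarity up to relabeling)**.** The models are *$q$-similar up to relabeling* if $G_1,\dots,G_K$ are isomorphic.

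**Definition 3** (Typical graph)**.** A $d$-regular graph $G$ on $[q]$ is *typical* if:

- (T1) at least $d$ edges leave every nonempty proper set of vertices;
- (T2) every permutation $\sigma$ that moves $m$ vertices satisfies $|\sigma(G)\setminus G|\ge m/8$;
- (T3) for every $\ell$, there are at most $d^\ell\log q$ cycles of length $\ell$.

Property (T2) is a robust form of asymmetry of the kind studied in [18], [19].

**Lemma 1.** *For fixed $d\ge3$, the fraction of $d$-regular graphs on $[q]$ that are typical tends to one.*

*Proof.* See Appendix A. □

We consider two classes. In both, the models are $q$-similar up to relabeling, the graphs $G_k$ are typical, and $|\theta_e^k|\ge\lambda_k$ for $e\in G_k$.

- *Weakly coupled class* $\mathcal W_q^d(\boldsymbol\lambda,\eta)$. Each model is Ising or Gaussian, and $\vartheta(\theta^k)\Lambda(\theta^k)\le\eta\lambda_k$. We assume $d\lambda_k\le\eta$, so that the class is nonempty. The size $p\ge q$ and the edges not contained in $V_{\rm s}$ are otherwise arbitrary.
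- *Ising class* $\mathcal I_q^d(\boldsymbol\lambda,\vartheta)$. All models are Ising, $q=p$, and $\vartheta(\theta^k)\le\vartheta$. We assume $d\lambda_k\le\vartheta$.

Weak coupling implies $\vartheta(\theta^k)\le\eta$. If no weight exceeds a fixed multiple of $\lambda_k$, it asks only that the neighborhood weights be small.

### C. Structure Estimation Criterion

We observe $n_k\ge1$ samples $x^k(1),\dots,x^k(n_k)$ from model $k$, all independent. A decoder knows the class and outputs an estimate of $\mathbf G=(G_1,\dots,G_K)$. Its maximal error probability over a class $\mathcal S$ is

$$\mathsf P(\mathcal S)=\sup_{\mathcal S}\;\mathbb P(\hat{\mathbf G}\ne\mathbf G).$$

By (T2), a typical graph has no nontrivial automorphism. Recovering $\mathbf G$ therefore also recovers the node correspondences. When $q=p$, it recovers the entire graphs.

**Definition 4** (Sample region)**.** The normalized sample sizes are $a_k=n_k\lambda_k^2/\log q$. The region $\mathcal R$ consists of the vectors $\mathbf a$ that satisfy

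$$a_k\ge\frac4d\quad\text{for every }k,\tag{2}$$

$$\sum_ka_k\ge2+\frac{4(K-1)}d,\tag{3}$$

$$\sum_ka_k\ge4.\tag{4}$$

Throughout, $d\ge3$ and $K\ge1$ are fixed and $q\to\infty$.

## III. Main Results: Weakly Coupled Models

In this section $p$, $n_k$, and $\lambda_k$ may depend on $q$ in any way allowed by the class. In particular, $\lambda_k$ may be a small constant or may tend to zero.

### A. Necessary Conditions

**Theorem 1.** *For every $\delta\in(0,1)$ there is $\eta_0=\eta_0(d,K,\delta)>0$ such that the following holds for $\eta\le\eta_0$. If $\mathbf a\notin(1-\delta)\mathcal R$, then every decoder has $\mathsf P(\mathcal W_q^d(\boldsymbol\lambda,\eta))\to1$.*

*The conclusion holds even for the average error when $G_1,\dots,G_K$ are independent uniform relabelings of one uniformly random $d$-regular graph, and $\theta^k$ equals $\lambda_k$ on $G_k$ and zero elsewhere.*

*Proof.* See Sections V-A and V-B. □

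Constraint (2) pays for one labeling. Constraint (3) pays for one labeled graph and $K-1$ further labelings. Constraint (4) remains even if the correspondences are revealed.

### B. Sufficient Conditions

For pairs $e$ in $V_{\rm s}$, define the normalized correlations

$$Y_e^k=\frac1{n_k\lambda_k}\sum_{j=1}^{n_k}x^k_e(j).$$

A *candidate* is a tuple $\mathbf H=(H_1,\dots,H_K)$ of isomorphic typical graphs on $V_{\rm s}$. The decoder is

$$\hat{\mathbf G}\in\arg\max_{\text{candidates }\mathbf H}\;\sum_{k=1}^Ka_k\sum_{e\in H_k}|Y_e^k|.\tag{5}$$

**Theorem 2.** *For every $\delta>0$ there are $\eta_0,\kappa>0$, depending only on $d,K,\delta$, such that the following holds for $\eta\le\eta_0$ and large $q$. If $\mathbf a\in(1+\delta)\mathcal R$, then the decoder (5) has $\mathsf P(\mathcal W_q^d(\boldsymbol\lambda,\eta))\le q^{-\kappa}$.*

*Proof.* See Sections VI-A and VI-B. □

### C. Improvement Compared with Single-graph Recovery

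The proofs also give the threshold for aligned data.

**Corollary 1** (Known correspondence)**.** *Suppose the isomorphisms between the $G_k$ are given, and restrict (5) to candidates that respect them. Then Theorems 1 and 2 hold with $\mathcal R$ defined by (4) alone.*

*Proof.* See Sections V-B and VI-B. □

Now let $n_k=n$ and $\lambda_k=\lambda$ for all $k$, so that (3) implies (2). Table I lists the resulting thresholds, in the sense of Theorems 1 and 2.

**TABLE I.** Thresholds for weakly coupled models with equal sample sizes.

| Setting | Threshold for $n\lambda^2/\log q$ |
|---|---|
| Separate estimation | $4$ |
| Joint, correspondence known | $4/K$ |
| Joint, correspondence unknown | $\max\{4/K,\;2/K+4(K-1)/(Kd)\}$ |

**Corollary 2** (Value of similarity)**.** *In the setting of Table I, joint estimation without a correspondence lowers the threshold of separate estimation by the factor*

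$$\min\Big\{K,\;\frac{2Kd}{d+2K-2}\Big\}.$$

*This factor equals $K$, its value with known correspondences, if and only if $K\le d/2+1$. It increases to $d$ as $K\to\infty$.*

## IV. Main Results: Ising Models at Any Temperature

At low temperature, non-adjacent nodes can be strongly correlated, and the analysis of (5) does not apply. The region $\mathcal R$ still describes the sample complexity. In this section $\vartheta$ and the $\lambda_k$ are fixed.

**Theorem 3** (Necessary condition)**.** *If $\mathbf a\notin\frac18\mathcal R$, then every decoder has $\mathsf P(\mathcal I_q^d(\boldsymbol\lambda,\vartheta))\ge\frac12-o(1)$.*

*Proof.* See Section V-C. □

**Theorem 4** (Sufficient condition)**.** *Let $B_\vartheta=64(1+\vartheta)^2e^{4\vartheta}$. If $\mathbf a\in B_\vartheta\mathcal R$, then some decoder has $\mathsf P(\mathcal I_q^d(\boldsymbol\lambda,\vartheta))\to0$.*

*Proof.* See Section VI-C. □

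Neither factor depends on $d$ or $K$. With equal sample sizes and a common $\lambda$, the sample complexity per model is therefore

$$\Theta_\vartheta\Big(\Big(\frac1K+\frac1d\Big)\frac{\log p}{\lambda^2}\Big),$$

compared with $\Theta_\vartheta(\log p/\lambda^2)$ for separate estimation.

## V. Proofs of Necessary Conditions

Constants $C$, and those implicit in $O(\cdot)$, depend only on $d$ and $K$. Let $\mathcal G$ be the set of $d$-regular graphs on $[q]$. Its size is $q^{dq/2}e^{O(q)}$ [20]. The next lemma is used for both the necessary and the sufficient conditions.

**Lemma 2.** *Consider an Ising or Gaussian model with $\vartheta(\theta)\le1/2$.*

1) *For every pair $e$, $\;|\mathbb Ex_e-\theta_e|\le C\vartheta(\theta)\Lambda(\theta)$.*
2) *If $(t_e)$ is supported on a graph of maximum degree at most $2d$, then*
$$\operatorname{Var}\Big(\sum_et_ex_e\Big)\le(1+C\vartheta(\theta))\sum_et_e^2.$$

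*Proof.* See Appendix B. □

In Sections V-A and V-B we use the random ensemble in Theorem 1. By Lemma 1, it lies in the class with probability $1-o(1)$. We may assume $\delta\le1/2$.

Let $P_{\mathbf G}$ be the law of the data. Given $I_k\subseteq G_k$, let $P_{\mathbf G\setminus\mathbf I}$ be the law after these edges are deleted. Raise the weights on $I_k$ from $0$ to $\lambda_k$ and apply part 1 of Lemma 2 along the way. The function $\log Z$ increases by $\lambda_k^2|I_k|(\frac12+O(\eta))$. Hence

$$\log_q\frac{dP_{\mathbf G}}{dP_{\mathbf G\setminus\mathbf I}}=\sum_ka_k\sum_{e\in I_k}\Big(Y^k_e-\frac12+O(\eta)\Big).\tag{6}$$

### A. Constraints (2) and (3)

Fix $S\subseteq[K]$ such that $a_S=\sum_{k\in S}a_k$ is bounded. Take $I_k=G_k$ for $k\in S$ and $I_k=\emptyset$ otherwise. By Lemma 2 and Chebyshev's inequality, with probability $1-o(1)$ the likelihood ratio in (6) is at most

$$T=q^{(1+C\eta)a_Sdq/4+o(q)}.$$

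The law $P_{\mathbf G\setminus\mathbf I}$ depends only on $\mathbf G_{S^c}=(G_k)_{k\notin S}$. The events $\{\hat{\mathbf G}=\mathbf G\}$ are disjoint for different $\mathbf G$. The average success probability is therefore at most

$$o(1)+T\max_{\mathbf G\text{ typical}}\Pr(\mathbf G_S\mid\mathbf G_{S^c}).\tag{7}$$

A typical graph has $q!$ distinct relabelings. For $S=[K]$, the maximum in (7) is

$$|\mathcal G|^{-1}(q!)^{-(K-1)}=q^{-(d/2+K-1)q+o(q)}.$$

For $S=\{k\}$ and $K\ge2$, it is $1/q!=q^{-q+o(q)}$. Thus, for small $\eta$, (7) tends to zero if (3) or (2) fails by the factor $1-\delta$. When $K=1$, such a failure of (2) implies one of (3).

### B. Constraint (4)

Reveal the relabelings, so that all graphs equal one uniformly random $G\in\mathcal G$. Suppose that $a=\sum_ka_k\le4(1-\delta)$. Adding samples can only help the decoder, so we may assume $a\ge1$.

Call an edge $e$ *low* if $\sum_ka_k(Y_e^k-\frac12)\le0$. Choose $\xi>0$ with

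$$2(1-\delta)\big(\tfrac12+\xi\big)^2<\tfrac12-3\xi,$$

and put $L=\lceil q^{1/2+\xi}\rceil$. Take $\eta$ small in terms of $\xi$.

**Step 1: There are many low edges.** A greedy choice gives an induced matching $M(G)$ with at least $q/(4d)$ edges. Condition on the samples at all vertices that it does not cover. The data on different edges of $M(G)$ are then independent. In each sample of model $k$, a matched pair has density proportional to

$$\exp(\lambda_kx_ux_v+hx_u+h'x_v),$$

where $h$ and $h'$ are the fields from the conditioned neighbors. Replace the coupling $\lambda_k$ by any $\lambda'\in[0,\lambda_k]$. A direct two-variable calculation gives, in both families,

$$\mathbb Ex_e=\lambda'+O(\lambda_k^2+h^2+h'^2),\qquad \operatorname{Var}x_e\le1+O(\lambda_k^2+h^2+h'^2).\tag{8}$$

By Chebyshev's inequality, with probability $1-o(1)$ the sample average of $\sum_{v\in V_{\rm s}}x_v^2$ is at most $2q$ in every model. Then at least half of the edges of $M(G)$ have sample average of $h^2+h'^2$ at most $C\lambda_k^2$ for every $k$. This property depends only on the conditioned data.

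Fix such an edge. Let $P$ be the conditional law of its data. Let $Q$ be the law with the same fields and with couplings $(\frac12-\xi)\lambda_k$. By (8), under $Q$ the sum $\sum_ka_k(Y_e^k-\frac12)$ has mean at most $-(\xi-C\eta)a$ and variance $O(1/\log q)$. So $Q(\text{low})=1-o(1)$. The variance bound in (8) also gives

$$D_{\rm KL}(Q\|P)\le(1+C\eta)\big(\tfrac12+\xi\big)^2\,\frac a2\log q.$$

By the data processing inequality,

$$P(\text{low})\ge\exp\Big(-\frac{D_{\rm KL}(Q\|P)+\log2}{Q(\text{low})}\Big)\ge q^{-1/2+2\xi}.$$

By conditional independence, $M(G)$ contains at least $L$ low edges with probability $1-o(1)$.

**Step 2: Low edges can be rewired.** If $I\subseteq M(G)$ consists of $L$ low edges, then (6) gives $dP_G/dP_{G\setminus I}\le q^{C\eta L}$. The average success probability is therefore at most

$$o(1)+\frac{q^{C\eta L}}{|\mathcal G|}\sum_G\;\sum_{I\subseteq M(G),\,|I|=L}P_{G\setminus I}(\hat G=G).\tag{9}$$

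Terms with the same remainder $G\setminus I$ involve disjoint events. So the double sum is at most the number of distinct remainders.

In a remainder, the $2L$ endpoints of $I$ form an independent set. Every perfect matching on them gives a graph in $\mathcal G$, and there are at least $L!$ such matchings. The number of remainders is thus at most $|\mathcal G|\binom{dq/2}{L}/L!$. Hence (9) is at most

$$o(1)+\Big(\frac{Cq^{1+C\eta}}{L^2}\Big)^L=o(1).$$

This proves Theorem 1 and the necessary part of Corollary 1. □

### C. Proof of Theorem 3

Choose $\mathbf G$ uniformly among the candidates. Give the edges of $G_k$ independent uniform weights $\pm\lambda_k$. Since $Z\ge1$ by Jensen's inequality, the divergence of model $k$ from the uniform law is at most $\sum_e\theta_e^k\,\mathbb Ex_e$.

The derivative of $\mathbb Ex_e$ in $\theta_e^k$ is a variance, so it lies in $[0,1]$. Averaging over the sign of $\theta_e^k$ bounds each term by $\lambda_k^2$. Consequently,

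$$I(\mathbf G_S;\text{data}\mid\mathbf G_{S^c})\le\frac{d}{2}\,a_S\,q\log q.$$

If $\mathbf a\notin\frac18\mathcal R$, then either $\sum_ka_k<\frac14\big(2+4(K-1)/d\big)$, or $K\ge2$ and some $a_k<1/(2d)$. Take $S=[K]$ or $S=\{k\}$, respectively. Given $\mathbf G_{S^c}$, the tuple $\mathbf G_S$ is uniform. By the counts in Section V-A, the information is at most a fraction $\frac12+o(1)$ of its entropy. Fano's inequality completes the proof. □

## VI. Proofs of Sufficient Conditions

The set of candidates is invariant under relabeling each model separately. We may therefore assume that the truth is $(G,\dots,G)$. For a candidate $\mathbf H\ne\mathbf G$, define

$$R_k=G\setminus H_k,\qquad\Delta_k=|R_k|=|H_k\setminus G|,\qquad\Delta=\sum_k\Delta_k,\qquad\beta=\min\{1,\log_q\Delta\}.$$

### A. Counting the Alternatives

We count separately the ways to remove true edges and the ways to replace them.

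**Lemma 3.** *Each candidate $\mathbf H\ne\mathbf G$ can be assigned an integer $c\in[0,\Delta]$ with the following property. Let $\mathbf a^*\in\mathcal R$. Fix a value of $(\Delta_1,\dots,\Delta_K,c)$ that occurs, and put $w^*=\sum_ka_k^*\Delta_k$. Then $c\le w^*/4$, and among the candidates with this value:*

1) *the number of tuples $(R_1,\dots,R_K)$ is at most $q^{(1-\beta)c}(\log q)^{C\Delta}$;*
2) *the number of candidates is at most $q^{(1-\beta)c+\beta(w^*/2-c)}(\log q)^{C\Delta}$.*

*Proof.* Write $H=H_1$. Let $\tau_k$ be the isomorphism from $H$ to $H_k$, so that $\tau_1$ is the identity. Let $W$ be the set of vertices moved by some $\tau_k$. Every $\tau_k$ fixes the complement of $W$ pointwise and maps $W$ onto itself.

Let $F$ consist of the edges of $G$ that meet $W$ or belong to some $R_k$. View $F$ as a graph without isolated vertices, and let $c$ be the number of its components that are trees.

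We have $|\tau_k(G)\setminus G|\le\Delta_1+\Delta_k$. By (T2), both $|W|$ and $|F|$ are at most $C\Delta$.

**Step 1: Locating the changes.** Call $(F,W,R_1,\dots,R_K)$ the *frame* of $\mathbf H$. Choose one vertex in each tree component of $F$. The number of possible sets of such vertices is at most

$$\binom qc\le\Big(\frac q\Delta\Big)^c\Big(\frac{e\Delta}c\Big)^c\le q^{(1-\beta)c}e^\Delta.$$

Choose one cycle in each other component. These cycles have total length at most $C\Delta$, so (T3) leaves at most $(\log q)^{C\Delta}$ choices.

Starting from the chosen vertices and cycles, specify $F$ by listing which of the $d$ edges at each visited vertex belong to it. The sets $W$ and $R_k$ are subsets of the vertices and edges of $F$. These choices contribute a factor $2^{C\Delta}$. The number of frames is thus at most $q^{(1-\beta)c}(\log q)^{C\Delta}$, which proves part 1.

**Step 2: Rebuilding a candidate from its frame.** Call an edge $e\in H$ *$k$-old* if $\tau_k(e)\in G$, and *$k$-new* otherwise. Call it *fresh* if it is $k$-new for every $k$. Let $s$ be the number of fresh edges.

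Let $\Gamma_k$ be the set of edges that are $l$-old for some $l\le k$. The $k$-old edges are $\tau_k^{-1}(G\setminus R_k)$. So the frame and $\tau_1,\dots,\tau_k$ determine $\Gamma_k$.

For $k\ge2$, let $A_k$ be the set of $k$-old edges in $\Gamma_{k-1}$. Let $b_k$ be the number of components of $([q],A_k)$ that lie inside $W$ and are not all of $[q]$. Isolated vertices count as components.

We specify $\tau_2,\dots,\tau_K$ in order. Given $\Gamma_{k-1}$, there are at most $2^{d|W|}$ choices for the edges of $A_k$ that meet $W$. The map $\tau_k$ is known outside $W$, and it sends edges of $A_k$ to edges of $G$. Choose its value at one vertex of each component inside $W$. Propagating along $A_k$ then leaves at most $d$ choices for each remaining vertex of $W$.

This gives at most $2^{C\Delta}(C\Delta)^{b_k}$ choices for $\tau_k$. If a component inside $W$ is all of $[q]$, its factor $q\le2^{|W|}$ is absorbed in $2^{C\Delta}$.

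Finally, $H$ is obtained from $\Gamma_K$ by pairing its $2s$ missing half-edges, in at most $(2s)^s$ ways. Put

$$f=s+\sum_{k\ge2}b_k.$$

Note that $f\le C\Delta$ and $\Delta\le Cq$. Summing over $(s,b_2,\dots,b_K)$, each frame has at most $2^{C\Delta}q^{\beta f_0}$ candidates with $f\le f_0$. Part 2 therefore follows once we prove

$$c+f\le w^*/2.\tag{10}$$

To prove (10), give each edge of $H$ and each vertex the weights

$$\omega(e)=\frac14\sum_{k:\,e\text{ is }k\text{-new}}a_k^*,\qquad\omega(v)=\sum_{e\in H:\,e\ni v}\omega(e).$$

Exactly $\Delta_k$ edges are $k$-new, so $\sum_v\omega(v)=w^*/2$. Let $s(v)$ be the number of fresh edges at $v$, so that $s=\sum_vs(v)/2$.

**Step 3: Vertices in $W$ pay for the relabelings.** By (T1) for $H$, at least $d$ edges of $H$ leave each component counted by $b_k$. None of them lies in $A_k$. Hence

$$b_k\le\frac1d\sum_{v\in W}\big|\{e\in H\setminus A_k:e\ni v\}\big|.$$

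Suppose $e$ is $k$-new for exactly $r<K$ indices. It belongs to $A_k$ for each of its old indices except the first. It is therefore absent from exactly $r$ of $A_2,\dots,A_K$, and (2) gives $r/d\le\omega(e)$.

A fresh edge is absent from all $K-1$ of these sets, and (3) gives $(K-1)/d+\frac12\le\omega(e)$. Summing over the edges at each vertex of $W$ yields

$$\sum_{k\ge2}b_k+\sum_{v\in W}\frac{s(v)}2\le\sum_{v\in W}\omega(v).\tag{11}$$

**Step 4: Vertices outside $W$ pay for the tree components.** Let $v\notin W$, and let $r_k(v)$ be its degree in $R_k$. Since $\tau_k(v)=v$ and all graphs are $d$-regular, exactly $r_k(v)$ edges of $H$ at $v$ are $k$-new. Thus

$$\omega(v)=\frac14\sum_ka_k^*r_k(v),\qquad s(v)\le\min_kr_k(v).$$

Put $\phi(v)=\omega(v)-s(v)/2$. There are three cases.

- If $v$ meets every $R_k$, then (4) gives $\phi(v)\ge\frac12\min_kr_k(v)\ge\frac12$.
- If $v$ meets some but not all $R_k$, then $s(v)=0$, and (2) gives $\phi(v)\ge1/d$.
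- If $v$ meets no $R_k$, then $\phi(v)=0$.

Let $T$ be a tree component of $F$. Suppose first that $T$ avoids $W$. Any edge of $T$ lies in some $R_k$. Both of its endpoints are fixed by every $\tau_l$, so it lies in every $R_l$. These two endpoints contribute at least $1$ to $\sum\phi$.

Suppose instead that $T$ meets $W$. Vertices of $W$ have degree $d$ in $F$. So $T$ has at least $d$ leaves, all outside $W$, and their leaf edges are distinct.

We claim that every leaf edge lies in some $R_k$. Otherwise its leaf $v$ meets no $R_k$, so $v$ has the same neighborhood in $G$ and in every $H_k$. Exactly one vertex $u$ of this neighborhood lies in $W$. Each $\tau_k$ preserves both the neighborhood and $W$, so it fixes $u$. This contradicts $u\in W$. Each leaf therefore contributes at least $1/d$, and the total is again at least $1$.

Summing over the tree components gives

$$c+\sum_{v\notin W}\frac{s(v)}2\le\sum_{v\notin W}\omega(v).\tag{12}$$

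Adding (11) and (12) proves (10).

We have also shown that each tree component contains an edge lying in all $R_k$, or $d$ edges each lying in some $R_k$. By (4) or (2), $\sum_ka_k^*|R_k\cap T|\ge4$. Hence $c\le w^*/4$ and $c\le\Delta$. □

### B. Proof of Theorem 2

Put $\gamma=(1+\delta)^{-1/2}$, $\zeta=(1-\gamma)/2$, and $\mathbf a^*=\gamma^2\mathbf a\in\mathcal R$. Fix $(\Delta_1,\dots,\Delta_K,c)$ and let $w=\sum_ka_k\Delta_k$. Then $w^*=\gamma^2w$ and $w\ge4\Delta/d$.

For a candidate with these parameters and a choice of signs $\epsilon_e^k\in\{\pm1\}$, define

$$U_1=-\sum_ka_k\sum_{e\in R_k}\operatorname{sign}(\theta_e^k)\,(Y_e^k-\mathbb EY_e^k),$$

$$U_2=\sum_ka_k\sum_{e\in H_k\setminus G}\epsilon_e^k\,(Y_e^k-\mathbb EY_e^k).$$

By part 1 of Lemma 2, $\operatorname{sign}(\theta_e^k)\,\mathbb EY_e^k\ge1-C\eta$ on $G$, and $|\mathbb EY^k_e|\le C\eta$ on the other pairs in $V_{\rm s}$. If $\mathbf H$ scores at least as high as the truth in (5), then one of the $2^\Delta$ choices of signs satisfies

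$$U_1+U_2\ge(1-C\eta)w.\tag{13}$$

For $y_1,y_2\in[0,1]$, we claim that

$$\mathbb E\,q^{\,y_1U_1+y_2U_2}\le q^{(1+C\eta)(y_1^2+y_2^2)w/2}.\tag{14}$$

Each sample of model $k$ contributes a factor $\mathbb E\exp\sum_et_e(x_e-\mathbb Ex_e)$. Here $|t_e|=y_1\lambda_k$ on $R_k$, $|t_e|=y_2\lambda_k$ on $H_k\setminus G$, and $t_e=0$ elsewhere. The logarithm of this factor is

$$\int_0^1(1-\alpha)\operatorname{Var}_{\theta^k+\alpha t}\Big(\sum_et_ex_e\Big)\,d\alpha.$$

Every model on this path has neighborhood weight at most $3\eta$. Part 2 of Lemma 2 now gives (14).

Many candidates share the same $U_1$, because it depends only on $(R_1,\dots,R_K)$. We exploit this with a truncated union bound. Define $z_1,z_2\ge0$ by

$$z_1^2\,\frac w2=(1-\beta)c,\qquad z_2^2\,\frac w2=\beta\Big(\frac{w^*}2-c\Big).$$

By Lemma 3, there are at most $q^{(z_1^2/2+o(1))w}$ variables $U_1$, and at most $q^{((z_1^2+z_2^2)/2+o(1))w}$ pairs $(U_1,U_2)$. The Cauchy–Schwarz inequality gives $z_1+z_2\le\gamma$.

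**Case 1: $z_1<\gamma/2$.** Set $y_1=z_1+\zeta<\frac12$ and $y_2=1-y_1\ge z_2+\zeta$. By (14) with second parameter zero,

$$\mathbb P(U_1>y_1w)\le q^{-(y_1^2/2-C\eta)w}.$$

If $U_1\le y_1w$ and (13) holds, then

$$y_1U_1+y_2U_2=y_2(U_1+U_2)-(y_2-y_1)U_1\ge(y_1^2+y_2^2-C\eta)w.$$

By (14), this event has probability at most $q^{-((y_1^2+y_2^2)/2-C\eta)w}$. We sum the first bound over the variables $U_1$ and the second over the pairs $(U_1,U_2)$, using $y_i^2\ge z_i^2+\zeta^2$.

**Case 2: $z_1\ge\gamma/2$.** Now $(1-\beta)c\ge w^*/8$. Since $c\le w^*/4$, we have $\beta\le\frac12$. Therefore

$$(z_1^2+z_2^2)\frac w2=c+\beta\Big(\frac{w^*}2-2c\Big)\le\frac{w^*}4=\frac{\gamma^2w}4.$$

By (14) with $y_1=y_2=\frac12$, the event (13) has probability at most $q^{-(1/4-C\eta)w}$. We sum over the pairs, using $(1-\gamma^2)/4\ge\zeta^2/2$.

In either case, the probability that some candidate with the fixed parameters scores at least as high as the truth is at most

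$$2q^{-(\zeta^2/2-C\eta-o(1))w}\le2q^{-\zeta^2\Delta/d}$$

for small $\eta$ and large $q$. Each $\Delta\ge1$ has at most $(\Delta+1)^{K+1}$ parameter values. Summing proves Theorem 2 with $\kappa=\zeta^2/(2d)$.

For Corollary 1, only candidates with $W=\emptyset$ compete. Then $b_k=0$ and $R_1=\dots=R_K$, so the proof of Lemma 3 uses only (4). Also $w\ge4\Delta/K$, and the argument above applies. □

### C. Proof of Theorem 4

The bounds in [1], [2] separate two Ising models by the matching number of their symmetric difference, which can lose a factor of $d$. We need separation by the full edit distance. Frobenius-norm bounds of a related kind underlie [6]. The following version has a short direct proof.

**Lemma 4.** *Consider an Ising model with external fields $h_u$ such that $|h_u|+\sum_v|\theta_{uv}|\le\vartheta$ for all $u$. If $g(x)=\sum_et_ex_e+\sum_ut'_ux_u$, then*

$$\operatorname{Var}g\ge\frac8{B_\vartheta}\sum_et_e^2.$$

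*Proof.* Let $\partial_u$ denote half the difference between the values at $x_u=1$ and $x_u=-1$. For $e=uv$, put

$$\psi_e=\frac{x_ux_v}{4\,\mathbb P(x_u,x_v\mid\text{all other spins})}.$$

Conditioning on the other spins shows that $\mathbb E[\varphi\psi_e]=\mathbb E[\partial_u\partial_v\varphi]$ for every function $\varphi$. In particular, $\mathbb E\psi_e=0$ and $\mathbb E[g\psi_e]=t_e$.

The function $\psi_e$ depends on the other spins only through their two fields at $u$ and $v$. It is bounded by $4e^{4\vartheta}$, and so are its first and second derivatives in these fields. Set $J(i)=1$ for $i\in e$, and $J(i)=|\theta_{iu}|+|\theta_{iv}|$ otherwise. Then

$$|\mathbb E[\psi_e\psi_{ij}]|=|\mathbb E[\partial_i\partial_j\psi_e]|\le4e^{4\vartheta}J(i)J(j).$$

Since $\sum_iJ(i)\le2+2\vartheta$, the Gram matrix of the $\psi_e$ has absolute row sums at most $8(1+\vartheta)^2e^{4\vartheta}=B_\vartheta/8$. By the Cauchy–Schwarz inequality,

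$$\Big(\sum_et_e^2\Big)^2=\operatorname{Cov}\Big(g,\sum_et_e\psi_e\Big)^2\le\operatorname{Var}(g)\,\frac{B_\vartheta}8\sum_et_e^2.\qquad\square$$

The decoder is a tournament of pairwise tests, in the manner of Le Cam and Birgé [22]. For two candidates $\mathbf G$ and $\mathbf H$, let $S_k$ be the set of endpoints of $G_k\triangle H_k$. Define

$$\ell_k(\theta)=\sum_{j=1}^{n_k}\log\mathbb P_\theta\big(x^k_{S_k}(j)\mid x^k_{V\setminus S_k}(j)\big).$$

Each of the two candidates receives the score $\sum_k\sup_\theta\ell_k(\theta)$, where $\theta$ ranges over the weights that the class allows on its $k$th graph. The decoder returns a candidate that strictly beats every other one, if such a candidate exists.

Let $\mathbf G$ be the truth, so that its score is at least $\sum_k\ell_k(\theta^k)$. Fix allowed weights $\theta'$ on $H_k$ and fix the spins outside $S_k$. Let $\Phi(\alpha)$ be the conditional log-partition function at $(1-\alpha)\theta^k+\alpha\theta'$.

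The two weight vectors differ by at least $\lambda_k$ on $2\Delta_k$ pairs inside $S_k$. Lemma 4 gives $\Phi''\ge16\lambda_k^2\Delta_k/B_\vartheta$. The Bhattacharyya coefficient of the two conditional laws is therefore

$$\exp\Big(\Phi(\tfrac12)-\frac{\Phi(0)+\Phi(1)}2\Big)\le\exp\Big(-\frac{2\lambda_k^2\Delta_k}{B_\vartheta}\Big).$$

It follows that

$$\mathbb E\exp\Big(\frac{\ell_k(\theta')-\ell_k(\theta^k)}2\Big)\le\exp\Big(-\frac{2n_k\lambda_k^2\Delta_k}{B_\vartheta}\Big).\tag{15}$$

On $H_k$, the function $\ell_k$ depends on at most $4d\Delta_k$ weights and is $2n_k$-Lipschitz in each. Divide each weight range into intervals of length $1/(dn_k)$. Pick an allowed point in every cell that contains one. This gives at most $(2\vartheta dn_k+1)^{4d\Delta_k}$ points, and their maximum is within $8\Delta_k$ of the supremum.

Since $\lambda_k$ is fixed and $n_k\to\infty$, both losses are $e^{o(n_k)\Delta_k}$. Put $\mathbf a^*=\mathbf a/B_\vartheta\in\mathcal R$. By (15) and Markov's inequality, the truth fails to beat $\mathbf H$ with probability at most $q^{-(2-o(1))w^*}$.

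By Lemma 3, at most $q^{(1/2+o(1))w^*}$ candidates have a given $(\Delta_1,\dots,\Delta_K)$. Since $w^*\ge4\Delta/d$, the union bound tends to zero. □

## VII. Conclusions

For weakly coupled models that share a typical regular graph, three kinds of linear constraints describe exact recovery without a node correspondence. The cost of the common structure can be divided among the datasets. Each dataset must pay for its own labeling, and this costs a fraction $1/d$ of learning its graph alone. For fully shared Ising graphs, the same description holds at any temperature up to factors independent of $d$ and $K$.

Three questions are left open. The exact constants are not determined beyond weak coupling. Irregular shared graphs and clusters of unknown location are not covered. Finally, we do not know how much of the gain a polynomial-time decoder can attain.

## Appendix A: Proof of Lemma 1

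We use two standard facts for fixed $d\ge3$ [20]. A uniform $d$-regular graph is $d$-connected with probability $1-o(1)$, which gives (T1). Also, events of probability $o(1)$ in the configuration model have probability $o(1)$ in the uniform model.

**Property (T3).** In the configuration model, the expected number of $\ell$-cycles is

$$\frac{(d-1)^\ell}{2\ell}\prod_{i=0}^{\ell-1}\frac{d(q-i)}{dq-1-2i}\le(d-1)^\ell.$$

Markov's inequality and a sum over $\ell$ show that (T3) fails with probability $O(1/\log q)$.

**Property (T2) when few vertices move.** Let $\varepsilon=\varepsilon(d)>0$ be small. A given set of $r\le\varepsilon q$ vertices spans more than $10r/9$ edges with probability at most $2^{dr}(2r/q)^{10r/9}$. The union bound over such sets is at most

$$\sum_{r\le\varepsilon q}\big(C(r/q)^{1/9}\big)^r=o(1).$$

Assume that no such dense set exists. Let $\sigma$ move a set $W$ of $m\le\varepsilon q/(d+1)$ vertices. Let $N$ be the set of fixed vertices with at least two neighbors in $W$. Write $e(W)$ and $e(W,N)$ for the numbers of edges inside $W$ and between $W$ and $N$. Then

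$$e(W)+e(W,N)\le\frac{10}9\Big(m+\frac{e(W,N)}2\Big),$$

which implies $2e(W)+e(W,N)\le5m/2$.

So at least $(d-\frac52)m\ge m/2$ edges $uv$ join some $u\in W$ to a fixed vertex $v$ with no other neighbor in $W$. The image $\sigma(u)v$ of such an edge is not in $G$.

**Property (T2) when many vertices move.** Let $m>\varepsilon q/(d+1)$. We count the graphs $G\in\mathcal G$ with $|\sigma(G)\setminus G|\le m/8$ for some $\sigma$ that moves $m$ vertices.

Suppose $\sigma$ has $z$ cycles, including fixed points, so that $q-z\ge m/2$. There are at most $2^qq^{q-z}$ permutations with $z$ cycles. Under the action of $\sigma$ on pairs, $G$ splits into complete orbits and maximal runs $e,\sigma e,\dots,\sigma^je$ within incomplete orbits. The number of runs is $|\sigma(G)\setminus G|$.

Let $\ell_u$ be the length of the cycle of $\sigma$ that contains $u$. The orbit of $uv$ has length at least $\max\{\ell_u,\ell_v\}$, unless $u$ and $v$ are antipodal on an even cycle. The number of complete non-antipodal orbits is thus at most

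$$\sum_{uv\in G}\frac12\Big(\frac1{\ell_u}+\frac1{\ell_v}\Big)=\frac{dz}2.$$

Specify $G$ by its antipodal edges, a first edge of every other complete orbit or run, and the lengths of these orbits and runs. The antipodal edges and the lengths have $2^{O(q)}$ possibilities. The first edges form a graph of maximum degree at most $d$ with $j\le dz/2+m/8$ edges. Orienting them and listing out-degrees and heads shows that there are at most $(d+1)^qq^j$ such graphs. The count is therefore at most

$$2^{O(q)}q^{\,q-z+dz/2+m/8}=2^{O(q)}q^{\,dq/2-(d/2-1)(q-z)+m/8}\le2^{O(q)}q^{\,dq/2-m/8}.$$

After summing over $m$ and $z$, this is $o(|\mathcal G|)$. □

## Appendix B: Proof of Lemma 2

Write $\vartheta=\vartheta(\theta)$ and $\Lambda=\Lambda(\theta)$. Let $D=\sum_{j\ge0}|\theta|^j$, where $|\theta|$ is the matrix of absolute weights. Every entry of $|\theta|^j$ is at most $\vartheta^{j-1}\Lambda$ for $j\ge1$. Hence

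$$D_{uv}\le2\Lambda\quad(u\ne v),\qquad\sum_{v\ne u}D_{uv}\le2\vartheta.$$

**Gaussian models.** The covariance matrix is $\Sigma=\sum_{j\ge0}\theta^j$, which gives part 1. View $t$ as a symmetric matrix. The variance in part 2 is

$$\tfrac12\operatorname{tr}(t\Sigma t\Sigma)\le(1-\vartheta)^{-2}\sum_et_e^2.$$

**Ising models.** Let $\delta_u(f)$ be the largest change in $f$ caused by flipping $x_u$. The Dobrushin influence of $v$ on $u$ is at most $|\theta_{uv}|$. Since $\vartheta<1$, Föllmer's covariance estimate [21] gives

$$|\operatorname{Cov}(f,g)|\le\frac14\sum_{u,v}\delta_u(f)D_{uv}\delta_v(g).\tag{16}$$

Put $h=\sum_{i\ne v}\theta_{ui}x_i$. Conditioning on all spins except $x_u$ gives

$$\mathbb Ex_ux_v=\mathbb E[x_v\tanh(h+\theta_{uv}x_v)]=\theta_{uv}+\mathbb E[x_v\tanh h]+O(\vartheta^2\Lambda).$$

Since $\mathbb Ex_v=0$, (16) bounds the absolute value of the middle term by $\sum_{i\ne v}|\theta_{ui}|D_{iv}\le2\vartheta\Lambda$. This proves part 1.

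For part 2, consider the covariance matrix of the $x_e$ on the support of $t$. Its diagonal entries are at most one. For disjoint $e$ and $e'$, (16) bounds the absolute entry by $\sum_{u\in e,v\in e'}D_{uv}$. These bounds sum over $e'$ to $O(\vartheta)$.

For $e=uv$ and $e'=uv'$, the entry is $\mathbb Ex_vx_{v'}-\mathbb Ex_e\,\mathbb Ex_{e'}=O(\vartheta)$, and there are at most $4d$ such $e'$. Every absolute row sum is therefore at most $1+C\vartheta$, which proves part 2. □
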